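\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Real}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\size}{size}
\newcommand{\Conv}{\xrightarrow{\mathrm{d}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\textit{Step #1: #2.}}

\title{The Non-Hermitian BBP Threshold as a Percolation Threshold\\
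for Complex Ginibre Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_N$ be a complex Ginibre matrix with entry variance $1/N$, and let $u$ be a deterministic unit vector. As a spike $\sigma$ ranges over the complex disk $|\sigma|\le r$, the spectra of $X_N+\sigma uu^*$ sweep out a planar set. Its components, called clusters, record which eigenvalues can be carried into one another by moving the spike. We show that the BBP value $r=1$ is the exact threshold for a giant cluster.
\textbf{(a)} For every fixed $r<1$, the cluster of a uniformly chosen eigenvalue contains $O_{\Prob}(1)$ eigenvalues and has diameter $O_{\Prob}(N^{-1/2})$. The largest cluster contains $o_{\Prob}(N)$ eigenvalues.
\textbf{(b)} For every fixed $r>1$, with probability tending to one, the cluster of the outlier contains at least $c\min(r-1,1)^2N$ eigenvalues.
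\textbf{(c)} At $r=1$, a bulk square whose side is any fixed multiple of $N^{-1/2}$ is crossed with probability tending to $1/2$.
Parts (a) and (c) rest on a rotation symmetry of the bulk limit of the secular function, and part (b) on a Peierls estimate near the spectral edge.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_N$ be an $N\times N$ matrix with independent $\mathcal{CN}(0,1/N)$ entries, let $u\in\C^N$ be a deterministic unit vector, and put
\[
 A_N(\sigma)=X_N+\sigma uu^*,\qquad \sigma\in\C .
\]
\citet[Theorem~1.7]{tao} proved that for fixed $|\sigma|>1$ exactly one eigenvalue of $A_N(\sigma)$ stays away from the unit disk, and that this \emph{outlier} equals $\sigma+o(1)$. For $|\sigma|<1$ there is no outlier. This is the non-Hermitian form of the transition of \citet{bbp}. The outlier is studied further by \citet{bc} and \citet{dft}, the edge correlations at $|\sigma|=1$ by \citet{lz}, and the eigenvectors by \citet{fyodorov}. In these results the threshold shows itself outside the disk or near one point of its boundary. The circular law holds for every $\sigma$.

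Our starting point is \citet{wu}, who considers the irrelevance of a subcritical spike for the rightmost eigenvalue. The argument there pairs the edge eigenvalues of $A_N(\sigma)$ with those of $X_N$ through the secular equation. It also asserts that bulk eigenvalues move by only $O(N^{-1/2})$. This raises a question about the whole spectrum: how far can a spike carry an eigenvalue, and does the answer change at the BBP threshold?

Perturbation theory does not decide this. Bulk eigenvalues have condition numbers of order $\sqrt N$ \citep{cm,bd}, so their first-order displacement is comparable to their spacing. One must therefore allow for collisions, at which eigenvalues exchange places, and for long chains of such exchanges. This is a percolation problem. We prove that its threshold is the BBP threshold.

\subsection{Main Results}

For $r>0$ define
\[
 \Sigma_N(r)=\bigcup_{|\sigma|\le r}\Spec A_N(\sigma).
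\]
This is a spectral value set, or structured pseudospectrum \citep{hp}. We call its connected components \emph{clusters}. By continuity, a cluster contains the same number of eigenvalues of $A_N(\sigma)$ for every $|\sigma|\le r$. This number is its \emph{size}. Two eigenvalues lie in the same cluster exactly when one can be followed continuously to the other along some path of spikes in $\{|\sigma|\le r\}$; see \eqref{eq:level}. Let $\mathcal C_i(r)$ be the cluster of the $i$th eigenvalue of $X_N$.

\begin{theorem}[Subcritical confinement]\label{thm:sub}
For every fixed $r<1$,
\[
 \lim_{R\to\infty}\limsup_{N\to\infty}\frac1N\,
 \E\,\#\Bigl\{i:\ \diam\mathcal C_i(r)>\frac R{\sqrt N}
 \ \text{ or }\ \size\mathcal C_i(r)>R\Bigr\}=0 .
\]
In particular, $N^{-1}\max_i\size\mathcal C_i(r)\to0$ in probability.
\end{theorem}

\begin{theorem}[Giant cluster]\label{thm:super}
There is an absolute constant $c>0$ with the following property. Fix $r>1$ and $\sigma$ with $1<|\sigma|\le r$. With probability tending to one, the cluster of $\Sigma_N(r)$ that contains the outlier of $A_N(\sigma)$ has size at least
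\[
 c\,\min(r-1,1)^2\,N .
\]
\end{theorem}

Below the threshold, no motion of the spike takes a typical eigenvalue more than a bounded number of spacings from where it started. This includes motions chosen with knowledge of $X_N$. Above the threshold, each of a positive fraction of the eigenvalues can be turned into the outlier. At the threshold, the model is asymptotically self-dual at every bulk point.

\begin{theorem}[Crossing at the critical point]\label{thm:crit}
Fix $|z_0|<1$ and $R>0$. The probability that $\Sigma_N(1)$ contains a path inside the square $z_0+N^{-1/2}[0,R]^2$ joining its left and right sides tends to $1/2$.
\end{theorem}

The value $r=1$ enters as follows. We have $\Sigma_N(r)=\{|s_N|\le r\}$ for the secular function $s_N$ of Section~\ref{sec:pure}. In Section~\ref{sec:limit} we show that near $z_0$, on the scale $N^{-1/2}$, this function converges to $z_0+\sqrt{1-|z_0|^2}\,W$. Here $W$ is a stationary random meromorphic function whose law is invariant under rotations of the Riemann sphere. For every $z_0$, the values of $W$ that correspond to $|s_N|\le1$ form exactly a hemisphere.

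In Section~\ref{sec:sub} we prove that the preimage under $W$ of a cap smaller than a hemisphere never percolates. We know of no positive association for $W$, and use a topological obstruction in its place. For $r>1$, the relevant cap covers almost the whole sphere when $z_0$ is close to the unit circle. This makes a Peierls argument possible in a thin annulus, which we give at finite $N$ in Section~\ref{sec:super}. Theorem~\ref{thm:crit} is proved in Section~\ref{sec:crit}.

\section{The Pure Ginibre Ensemble: DPP and Secular Function}\label{sec:pure}

We write $B(x,t)$ for an open disk, $B_t=B(0,t)$, and $\jb\zeta=(1+|\zeta|^2)^{1/2}$. Integrals over planar sets are with respect to area.

\subsection{Determinantal Point Process Structure}

The eigenvalues of an $n\times n$ matrix of independent standard complex Gaussians form a determinantal point process (DPP) with intensity
\[
 \varrho(\zeta)=\frac1\pi e^{-|\zeta|^2}\sum_{k<n}\frac{|\zeta|^{2k}}{k!}\le\frac1\pi .
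\]
Their largest modulus is $(1+o_\Prob(1))\sqrt n$ \citep{rider}. Seen from $\sqrt n\,z_n$, where $z_n\to z_0$ and $|z_0|<1$, they converge to the infinite Ginibre process, a stationary DPP with $\varrho=1/\pi$. We use four facts. The first two hold for both the finite and the infinite process \citep{hkpv}.

\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} The $k$-point function is at most $\prod_{j\le k}\varrho(\zeta_j)$. Also $\Var\sum_\lambda\phi(\lambda)\le\int\phi^2\varrho$ for real $\phi$.
\item\label{D2} The number of points in a bounded set $S$ is a sum of independent Bernoulli variables. In particular, $S$ is empty with probability at most $\exp(-\int_S\varrho)$.
\item\label{D3} The number $\mathcal N$ of points of the infinite process in a fixed disk satisfies $\Prob(\mathcal N\ge k)=\exp(-(\frac12+o(1))k^2\ln k)$ \citep{krishnapur}. Hence $\E e^{a\mathcal N^2}<\infty$ for every $a$.
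\item\label{D4} For the infinite process, the points outside a disk determine the number of points inside. Given the outside points, the law of the vector of inside points is mutually absolutely continuous with Lebesgue measure \citep[Theorems~1.1 and~1.2]{gp}.
\end{enumerate}

Call a locally finite set $\Lambda\subset\C$ \emph{regular} if $\#(\Lambda\cap B_t)=t^2+O(t^{3/2})$ as $t\to\infty$. By \ref{D2}, Bernstein's inequality and Borel--Cantelli, the infinite process is almost surely regular.

\subsection{The Secular Function in Schur Form}

By unitary invariance we take $u=e_1$. Write
\[
 X_N=\begin{pmatrix}x_{11}&\mathbf a\\ \mathbf b&X'\end{pmatrix},
 \qquad
 s_N(z)=z-x_{11}-\mathbf a(z-X')^{-1}\mathbf b=\frac1{(z-X_N)^{-1}_{11}} .
\]
Then $\det(z-A_N(\sigma))=\det(z-X')\,(s_N(z)-\sigma)$. Almost surely $s_N$ has $N-1$ simple poles, so
\begin{equation}\label{eq:level}
 \Spec A_N(\sigma)=s_N^{-1}(\sigma),\qquad \Sigma_N(r)=\{z:|s_N(z)|\le r\}.
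\end{equation}
Thus any path $z_t$ in $\Sigma_N(r)$ is an eigenvalue trajectory for the spikes $\sigma_t=s_N(z_t)$.

Let $\Lambda=(\lambda_1,\dots,\lambda_n)$ be distinct points. Take independent standard complex Gaussians $T_{ij}$, indexed by $i<j$ in $\{0,1,\dots,n,\infty\}$, and define
\begin{equation}\label{eq:Y}
 Y_i(\zeta)=T_{i\infty}+\sum_{i<j\le n}\frac{T_{ij}Y_j(\zeta)}{\zeta-\lambda_j},
 \qquad Y_\Lambda=Y_0 .
\end{equation}
Equivalently, $Y_\Lambda=T_{0\infty}+(T_{0j})_j\,(\zeta-H)^{-1}(T_{i\infty})_i$, where $H$ is upper triangular with diagonal $\Lambda$ and entries $T_{ij}$ above it. The Schur form of $\sqrt NX'$ has Gaussian entries above the diagonal, independent of the diagonal \citep[Chapter~6]{hkpv}. Therefore
\begin{equation}\label{eq:schur}
 s_N(z)=z-N^{-1/2}\,Y_{\Lambda_N}(\sqrt Nz),\qquad \Lambda_N=\sqrt N\,\Spec X',
\end{equation}
with $T$ independent of $\Lambda_N$. The product formulas in the next lemma come from the recursion used for eigenvector overlaps by \citet{cm} and \citet{bd}.

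\begin{lemma}[Properties of $Y_\Lambda$]\label{lem:Y}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The law of $Y_\Lambda$ does not depend on the order of the points.
\item Given the rows of $T$ with index larger than $i$, the variable $Y_i(\zeta)$ is a centered complex Gaussian. Moreover
\[
 |Y_i(\zeta)|^2=E_i(\zeta)\prod_{j>i}\Bigl(1+\frac{E_j(\zeta)}{|\zeta-\lambda_j|^2}\Bigr),
\]
where $E_i(\zeta)$ is a function of the rows $\ge i$ and is a standard exponential independent of the rows $>i$.
\item $\displaystyle \E\,Y_\Lambda(\zeta)\overline{Y_\Lambda(\zeta')}=\prod_{j}\Bigl(1+\frac1{(\zeta-\lambda_j)\overline{(\zeta'-\lambda_j)}}\Bigr)$.
\item For $m\le n$ we have $Y_\Lambda=\sum_{i=0}^mp_iV_i$, where
\begin{equation}\label{eq:p}
 p_0=1,\qquad p_j=\frac{\sum_{0\le i<j}p_iT_{ij}}{\zeta-\lambda_j},\qquad
 V_i=T_{i\infty}+\sum_{j>m}\frac{T_{ij}Y_j}{\zeta-\lambda_j}.
\end{equation}
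The $V_i$ are independent of the $p_i$ and are i.i.d.\ given the rows $>m$. Each has the law of $Y_{(\lambda_{m+1},\dots,\lambda_n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (a).} The matrices $\bigl(\begin{smallmatrix}\lambda&t\\0&\lambda'\end{smallmatrix}\bigr)$ and $\bigl(\begin{smallmatrix}\lambda'&t\\0&\lambda\end{smallmatrix}\bigr)$ are conjugate by a unitary that depends only on $(\lambda,\lambda',t)$. Applying it to two adjacent coordinates preserves the law of all the other Gaussians.

\textit{Parts (b) and (c).} The conditional variance of $Y_i(\zeta)$ is $v_i=1+\sum_{j>i}|Y_j|^2/|\zeta-\lambda_j|^2$. With $E_i=|Y_i|^2/v_i$ we get $v_{i-1}=v_i(1+E_i/|\zeta-\lambda_i|^2)$. The covariances satisfy the analogous recursion.

\textit{Part (d).} Expand \eqref{eq:Y} as a sum over increasing paths from $0$ to $\infty$, and split each path at its last vertex in $\{0,\dots,m\}$.
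\end{proof}

\begin{lemma}[Distant points]\label{lem:far}
Let $L\ge1$ and let $\Lambda=\Lambda^{(1)}\sqcup\Lambda^{(2)}$ be finite, with $\Lambda^{(2)}\cap B_{2L}=\emptyset$. Put
\[
 Z=\prod_{\lambda\in\Lambda^{(2)}}(1+|\lambda|^{-2}),\qquad
 \epsilon=L\sum_{\lambda\in\Lambda^{(2)}}|\lambda|^{-3}.
\]
If $\epsilon\le1$, there is a coupling under which, for all $\zeta\in B_L\setminus\Lambda$,
\[
 \E\bigl|Z^{-1/2}Y_\Lambda(\zeta)-Y_{\Lambda^{(1)}}(\zeta)\bigr|^2
 \le C\epsilon\prod_{\lambda\in\Lambda^{(1)}}(1+|\zeta-\lambda|^{-2}).
\]
\end{lemma}

\begin{proof}
List $\Lambda^{(1)}$ first and apply Lemma~\ref{lem:Y}(d). By part (b), $V_i(0)=\sqrt v\,\xi_i$, where the $\xi_i$ are independent standard complex Gaussians and $v=\prod_{\Lambda^{(2)}}(1+E_\lambda|\lambda|^{-2})$. We have $\E v=Z$ and $\Var(v/Z)\le\exp(\sum_{\Lambda^{(2)}}|\lambda|^{-4})-1\le C\epsilon$. By part (c), the covariance of $V_i$ equals $Z(1+O(\epsilon))$ on $B_L\times B_L$. Hence $\E|Z^{-1/2}V_i(\zeta)-\xi_i|^2\le C\epsilon$.

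The sum $\sum_ip_i\xi_i$ is a copy of $Y_{\Lambda^{(1)}}$. The $p_i(\zeta)$ are mutually orthogonal, and $\sum_i\E|p_i(\zeta)|^2=\E|Y_{\Lambda^{(1)}}(\zeta)|^2$. The claim follows.
\end{proof}

\section{The Bulk Limit of the Secular Function}\label{sec:limit}

Identify $\C\cup\{\infty\}$ with the unit sphere $S^2$ by $w\mapsto(2w,|w|^2-1)/(1+|w|^2)$. Let $\mathcal M$ be the Polish space of holomorphic maps $\C\to S^2$, with locally uniform convergence. Its Borel sets are generated by the evaluations at any countable dense set of points.

\subsection{Convergence}

\begin{proposition}[Bulk limit]\label{prop:limit}
For regular $\Lambda$, the functions $\rho^{-1}Y_{\Lambda\cap B_\rho}$ converge in law in $\mathcal M$ as $\rho\to\infty$. Under the limit law $Q_\Lambda$, the poles are exactly the points of $\Lambda$. Let $W$ have conditional law $Q_\Lambda$, where $\Lambda$ is the infinite Ginibre process. If $z_N\to z_0$ and $|z_0|<1$, then
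\[
 s_N\bigl(z_N+\cdot/\sqrt N\bigr)\Conv z_0+\sqrt{1-|z_0|^2}\;W\qquad\text{in }\mathcal M .
\]
\end{proposition}

\begin{proof}
Fix $L\ge1$ and put $P(\zeta)=\prod_{\lambda\in\Lambda\cap B_{2L}}(\zeta-\lambda)$.

\step1{A fixed configuration}
By regularity, as $\rho\to\infty$ and uniformly in $\rho'>\rho$,
\[
 \sum_{|\lambda|\ge\rho}|\lambda|^{-3}\to0,\qquad
 \prod_{\rho\le|\lambda|<\rho'}(1+|\lambda|^{-2})=(1+o(1))(\rho'/\rho)^2 .
\]
Also $\rho^{-2}|P(\zeta)|^2\prod_{|\lambda|<\rho}(1+|\zeta-\lambda|^{-2})$ is bounded for $\zeta\in B_L$ and $\rho\ge2L$. By Lemma~\ref{lem:far}, the laws of the holomorphic functions $\rho^{-1}PY_{\Lambda\cap B_\rho}$ are Cauchy in the quadratic Wasserstein distance on $L^2(B_L)$. Their limits, divided by $P$, are consistent in $L$ and define $Q_\Lambda$.

For independent standard exponentials $E_\lambda$ and $\zeta\notin\Lambda$, the product $\rho^{-2}\prod_{|\lambda|<\rho}(1+E_\lambda|\zeta-\lambda|^{-2})$ converges almost surely to a positive limit. By Lemma~\ref{lem:Y}(b), the limit function is almost surely nonzero at any fixed point. If $\lambda$ is listed first, the residue of $Y_{\Lambda\cap B_\rho}$ at $\lambda$ is $T_{01}Y_1(\lambda)$. So the limiting residues are nonzero too. Since the limiting numerator has no zero in common with $P$, convergence holds in $\mathcal M$.

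\step2{The finite matrix}
Apply Lemma~\ref{lem:far} conditionally on $\Lambda_N-\sqrt Nz_N$, with $\Lambda^{(1)}$ the part in $B_\rho$. By \ref{D1}, $\E\epsilon\le2L/\rho$ and $\Var\ln Z\le C\rho^{-2}$.

Let $\ell(\theta)$ be the distance from $z_0$ to the unit circle in direction $\theta$. Then $\ell(\theta)\ell(\theta+\pi)=1-|z_0|^2$. The formula for $\varrho$ gives, as $N\to\infty$,
\[
 \E\ln Z=\frac1\pi\int_0^{2\pi}\ln\frac{\sqrt N\ell(\theta)}\rho\,\dd\theta+O(\rho^{-2})+o(1)
 =\ln\frac{N(1-|z_0|^2)}{\rho^2}+O(\rho^{-2})+o(1).
\]
For fixed $\rho$, the set $\Lambda^{(1)}$ converges in law to the infinite process restricted to $B_\rho$. It follows that
\[
 P\cdot\Bigl(\frac{Y_{\Lambda_N}(\sqrt Nz_N+\cdot)}{\sqrt{N(1-|z_0|^2)}}-\frac{Y_{\Lambda^{(1)}}}\rho\Bigr)\to0
 \quad\text{in }L^2(B_L)
\]
in probability, as $N\to\infty$ and then $\rho\to\infty$. Here $P$ is formed from $\Lambda^{(1)}$. We conclude by Step~1 and \eqref{eq:schur}. The sign is immaterial: multiplying row $0$ of $T$ by a phase shows that $Q_\Lambda$ is invariant under $f\mapsto e^{i\theta}f$.
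\end{proof}

\subsection{Symmetries}

\begin{proposition}[Invariance]\label{prop:sym}
The law of $W$ is invariant under translations and rotations of $\C$, and under rotations of $S^2$.
\end{proposition}

\begin{proof}
Taking $z_N=x/\sqrt N$ in Proposition~\ref{prop:limit} gives translation invariance. The invariance of $X_N$ and of $W$ under multiplication by phases gives rotations of $\C$.

Let $\mathbf x$ be the first row of $X_N$, and let $\mathbf y$ be a copy of it independent of $X_N$. The vector $\psi(z)=\operatorname{adj}(z-X_N)e_1$ depends only on the other rows, and $\det(z-X_N)=z\psi_1-\mathbf x\psi$. Hence
\[
 -\frac{\mathbf y\psi(z)}{\mathbf x\psi(z)}=\frac{\mathbf y(z-X_N)^{-1}e_1}{1-z/s_N(z)} .
\]
The law of the pair $(\mathbf x,\mathbf y)$ is invariant under $SU(2)$. So the law of the left side is invariant under rotations of $S^2$.

Put $z=\zeta/\sqrt N$. The denominator on the right tends to $1$ in probability, because $W(\zeta)\ne0$ almost surely. By unitary invariance, $e_1$ may be replaced in the numerator by a normalized independent Gaussian vector. The numerator then has the law of $(1+o_\Prob(1))N^{-1/2}(Y_\Lambda-T_{0\infty})$ with $\Lambda=\sqrt N\Spec X_N$. This tends to $W$ by Step~2 of the preceding proof. Thus the finite-dimensional laws of the left side tend to those of $W$.
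\end{proof}

In particular, $W^{-1}(w)$ is an infinite Ginibre process for each $w\in S^2$. Let $W^\#=|W'|/(1+|W|^2)$. The integral $\pi^{-1}\int_S(W^\#)^2$ is the average over $w\in S^2$ of $\#(W^{-1}(w)\cap S)$. Using stationarity, \ref{D3} and Jensen's inequality, we obtain
\begin{equation}\label{eq:area}
 \E\,W^\#(\zeta)^2=1,\qquad
 \E\exp\Bigl[a\Bigl(\int_{B_3}(W^\#)^2\Bigr)^2\Bigr]<\infty\quad\text{for every }a .
\end{equation}
Finally, with $t=\sqrt{1-|z_0|^2}$,
\begin{equation}\label{eq:hemi}
 |z_0+tw|\le1\iff2\Real(\bar z_0w)+t(|w|^2-1)\le0 .
\end{equation}
This is a closed hemisphere. For $r<1$, the set $\{w:|z_0+tw|\le r\}$ is therefore a closed cap of angular radius less than $\pi/2$.

\section{Subcritical Confinement}\label{sec:sub}

Theorem~\ref{thm:sub} will follow from the next result.

\begin{theorem}[Small caps do not percolate]\label{thm:caps}
Almost surely, for every closed cap $D\subset S^2$ of angular radius less than $\pi/2$, all components of $W^{-1}(D)$ are bounded.
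\end{theorem}

We show that the number of routes to infinity inside the preimage of a cap is bounded and does not depend on the center of the cap. If such routes existed, they would form a covering space of $S^2$. Planarity rules this out.

\subsection{Moving Finitely Many Poles}

List the infinite process $\Lambda=(\lambda_j)$ by increasing modulus. For $\lambda'\in\C^m$, let $\Lambda'$ be obtained by replacing $\lambda_1,\dots,\lambda_m$ with $\lambda_1',\dots,\lambda_m'$. For meromorphic $V$ with poles in $\Lambda$, define
\[
 \|V\|^4=\int_\C\frac{|\Pi(\zeta)V(\zeta)|^4}{\jb\zeta^3},\qquad
 \Pi(\zeta)=\prod_{\lambda\in\Lambda}\min(1,|\zeta-\lambda|).
\]
The functions of finite norm form a separable normed space.

\begin{lemma}[Exchangeable representation]\label{lem:rep}
For almost every $\Lambda$ and every $m$, there are a random probability measure $\mu$ and functions $V_0,\dots,V_m$, i.i.d.\ with law $\mu$ given $\mu$, with the following properties.
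\begin{enumerate}[label=(\alph*)]
\item Let $\lambda_1',\dots,\lambda_m'$ be distinct points outside $\{\lambda_j:j>m\}$. Build the $p_i$ as in \eqref{eq:p} from these points and independent Gaussians. Then $\sum_{i=0}^mp_iV_i$ has law $Q_{\Lambda'}$.
\item Almost surely $V_i$ has its poles in $\Lambda$ and $\|V_i\|<\infty$.
\item For $\zeta\notin\Lambda$, $V_0(\zeta)\to0$ in probability as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the functions $\rho^{-1}V_i$ of Lemma~\ref{lem:Y}(d) for $\Lambda\cap B_\rho$. Extend them to an infinite exchangeable sequence by adding independent Gaussian rows. Each marginal converges by Proposition~\ref{prop:limit}, so the sequence is tight. Take a subsequential limit as $\rho\to\infty$, and let $\mu$ be its de Finetti measure. This construction does not involve the first $m$ points, which gives (a). By Fatou's lemma and Lemma~\ref{lem:Y}(c),
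\[
 \E|V_0(\zeta)|^2\le C(\Lambda,\zeta)\prod_{j\le m}(1+|\zeta-\lambda_j|^{-2})^{-1}\to0 ,
\]
which gives (c).

For (b), put $y_\lambda=\min(1,|\zeta-\lambda|^{-2})$. Lemma~\ref{lem:Y}(b) gives
\[
 \E|\Pi(\zeta)V_i(\zeta)|^4\le\liminf_{\rho\to\infty}\,2\rho^{-4}\prod_{|\lambda|<\rho}(1+2y_\lambda+2y_\lambda^2).
\]
By \ref{D1}, the mean of the product over $\Lambda$ is at most $\exp(\pi^{-1}\int_{B_\rho}(2y+2y^2))\le C\rho^4$, uniformly in $\zeta$. Now integrate against $\jb\zeta^{-3}$.
\end{proof}

Since $p_i=O(1/|\zeta|)$ for $i\ge1$, changing the first $m$ points has little effect far away, except very near the poles. The next lemma lets us avoid those places.

\begin{lemma}[Shielding the poles]\label{lem:shield}
Almost surely there is a locally finite family of disjoint closed disks $\Delta_k$, of radii at most $1$ and tending to $0$, with the following properties. Put $\Omega=\C\setminus\bigcup_k\operatorname{int}\Delta_k$.
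\begin{enumerate}[label=(\alph*)]
\item The spherical diameter of $W(\partial\Delta_k)$ tends to $0$.
\item There is $R_0$ such that $|V(\zeta)|\le|\zeta|^{4/5}\|V\|$ for all $\zeta\in\Omega\setminus B_{R_0}$ and all meromorphic $V$ with poles in $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell(\zeta)=\sqrt{\ln|\zeta|}$. By \ref{D3}, \eqref{eq:area} and Borel--Cantelli on $\Z^2$, almost surely
\[
 \#(\Lambda\cap B(\zeta,2))+\int_{B(\zeta,2)}(W^\#)^2=o(\ell(\zeta))\qquad\text{as }\zeta\to\infty .
\]

\step1{Choosing radii}
Let $\lambda$ be a distant pole and $\ell=\ell(\lambda)$. Give the interval $[e^{-2\ell},e^{-\ell}]$ the measure $\dd t/t$, of total mass $\ell$. Discard every $t$ for which another pole is at a distance from $\lambda$ in $[t/10,10t]$. This removes mass $o(\ell)$.

Let $h(t)$ be the spherical length of $W(\partial B(\lambda,t))$. By Cauchy--Schwarz,
\[
 \int_0^1h(t)^2\,\frac{\dd t}t\le C\int_{B(\lambda,1)}(W^\#)^2=o(\ell).
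\]
So some remaining radius $t_\lambda$ has $h(t_\lambda)=o(1)$.

\step2{Making the disks disjoint}
Go through the distant poles in order. Select $\bar B(\lambda,t_\lambda)$ unless $\lambda$ lies in a disk already selected. Suppose $\lambda'$ is selected after $\lambda$, and put $d=|\lambda-\lambda'|$. Then $d>10t_\lambda$, and either $t_{\lambda'}<d/10$ or $t_{\lambda'}>10d$. So the two disks are disjoint or nested. Keep the maximal ones. This gives (a). Every distant pole lies within $t_\lambda/10$ of the center $\lambda$ of a retained disk.

\step3{The pointwise bound}
A distant $\zeta\in\Omega$ is thus at distance at least $2\eta$ from $\Lambda$, where $\eta=e^{-3\ell(\zeta)}$. On $B(\zeta,\eta)$ we have $\Pi\ge\eta^{o(\ell(\zeta))}=|\zeta|^{-o(1)}$. By subharmonicity,
\[
 |V(\zeta)|^4\le\frac1{\pi\eta^2}\int_{B(\zeta,\eta)}|V|^4\le|\zeta|^{3+o(1)}\|V\|^4 .\qedhere
\]
\end{proof}

We write $f\sim W$ if $f\in\mathcal M$ and $f(\zeta)-W(\zeta)\to0$ as $\zeta\to\infty$ in $\Omega$. If $W=\sum_{i=0}^m p_iV_i$ as in Lemma~\ref{lem:rep}, then Lemma~\ref{lem:shield}(b) shows that
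\begin{equation}\label{eq:asymp}
 V_0+\sum_{i=1}^mp_i'V_i'\sim W\qquad\text{whenever }p_i'=O(1/|\zeta|)\text{ and }\|V_i'\|<\infty .
\end{equation}

\subsection{Rays and Rerouting}

A \emph{ray} is a continuous curve $[0,\infty)\to\C$ tending to infinity. Two rays in an open set $U$ are \emph{equivalent in $U$} if, for every $R$, they are joined by a path in $U\setminus B_R$. For $f\in\mathcal M$, let $U_f(\omega,\alpha)$ be the preimage of the open cap with center $\omega\in S^2$ and angular radius $\alpha\in(0,\pi)$.

By real analyticity, such a set $U$ meets each circle in finitely many arcs. Two consequences follow.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} Every unbounded component of $U$, or of $U\setminus\bar B_R$, contains a ray. This is K\"onig's lemma.
\item\label{R2} Given $R$, every sufficiently distant point of an unbounded component of $U$ lies in an unbounded component of $U\setminus\bar B_R$. Indeed, otherwise its component in $U\setminus\bar B_R$ is one of the finitely many bounded ones that meet $\partial B_{R+1}$.
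\end{enumerate}

For $\alpha<\beta$, let $k_f(\omega;\alpha,\beta)\le\infty$ be the largest number of rays in $U_f(\omega,\alpha)$ that are pairwise inequivalent in $U_f(\omega,\beta)$. This number is nondecreasing in the inner cap and nonincreasing in the outer cap. By \ref{R1} it can be expressed through connections between rational points, so it is Borel in $f$.

To \emph{reroute} a path or ray with endpoints in $\Omega$, replace each excursion into a disk $\Delta_k$ by the shorter boundary arc with the same endpoints. The new curve lies in $\Omega$, stays within distance $2$ of the old one, and contains all of its points in $\Omega$. Suppose that $f\sim W$, that the old curve avoids $B_R$, and that one of $f,W$ maps it into a set $D$. By Lemma~\ref{lem:shield}(a), both $f$ and $W$ map the new curve into an $o(1)$-neighborhood of $D$, as $R\to\infty$. Apply this to the tails of rays for $W$, and to distant connecting paths for $f$. We get
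\begin{equation}\label{eq:reroute}
 k_W(\omega;\alpha,\beta)\le k_f(\omega;\alpha',\beta')
 \qquad\text{if }f\sim W\text{ and }\alpha<\alpha'<\beta'<\beta .
\end{equation}

\begin{lemma}[Independence of the center]\label{lem:center}
Almost surely, for all $\omega,\omega'\in S^2$ and all $\alpha<\alpha'<\beta'<\beta$,
\[
 k_W(\omega;\alpha,\beta)\le k_W(\omega';\alpha',\beta').
\]
\end{lemma}

\begin{proof}
Fix a typical $\Lambda$, the parameters, and $\theta\in\mathbb R$. Write $W=\sum_{i=0}^m p_iV_i$ and put
\[
 W'=V_0+e^{i\theta}\sum_{i=1}^mp_iV_i .
\]
This amounts to multiplying $T_{01},\dots,T_{0m}$ by $e^{i\theta}$. So $W'$ has law $Q_\Lambda$, as does $e^{i\theta}W$. Their difference $(1-e^{i\theta})V_0$ tends to $0$ pointwise in probability as $m\to\infty$.

Let $\Phi(f)=k_f(\omega;\alpha',\beta')$. Use a metric for pointwise convergence on a countable dense subset of $\C\setminus\Lambda$. By Lusin's theorem, $\Phi$ is uniformly locally constant on a compact set of $Q_\Lambda$-measure as close to one as we wish. Hence $\Prob(\Phi(W')\ne\Phi(e^{i\theta}W))\to0$. On the other hand, $k_W(\omega;\alpha,\beta)\le\Phi(W')$ by \eqref{eq:asymp} and \eqref{eq:reroute}. So $k_W(\omega;\alpha,\beta)\le\Phi(e^{i\theta}W)$ almost surely.

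This proves the inequality for fixed parameters when $\omega$ and $\omega'$ lie on the equator. Any pair of points can be rotated to the equator, so Proposition~\ref{prop:sym} removes this restriction. Take a countable dense set of parameters and use monotonicity in the caps to obtain all parameters at once.
\end{proof}

\subsection{Counting Inequivalent Rays}

Say that $f\in\mathcal M$ has property $\mathcal P_b$ if no component of $\{|f|>b\}$ contains three rays that are pairwise inequivalent in that set.

\begin{lemma}[No three branches]\label{lem:bk}
For Lebesgue-almost every $b>0$, the function $W$ almost surely has $\mathcal P_b$.
\end{lemma}

\begin{proof}
We follow \citet{bk}. By \eqref{eq:area} and the coarea formula, for almost every $b$ the expected number of solutions of $|W|=b$ on a unit segment is finite. Fix such a $b$. By Proposition~\ref{prop:sym}, the set $\{|W|>b\}$ has on average $O(n)$ arcs on the boundary of a square of side $n$.

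Suppose a component $U$ has three inequivalent rays. For large $R$ their tails lie in different components of $U\setminus\bar B_R$. Join the finitely many components of $U\cap\bar B_R$ by paths in $U$. We obtain a \emph{trifurcation}: a bounded, connected, relatively closed set $F\subset U$ such that $U\setminus F$ has at least three unbounded components.

If trifurcations occur with positive probability, then by stationarity the interior of the square contains on average at least $cn^2$ disjoint ones. Each divides the boundary arcs of its component into at least three nonempty classes. For two disjoint trifurcations of one component, some class of the first contains all but one class of the second. The counting lemma of Burton and Keane then bounds the number of trifurcations by the number of arcs. This is a contradiction for large $n$.
\end{proof}

To bound the number of components, we need a way to join them. We do this by moving $m$ poles to a distant point $x$, in such a way that $W$ is approximately multiplied there by $1+(t/(\zeta-x))^m$.

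\begin{proposition}[Finitely many rays]\label{prop:four}
Almost surely, $k_W(\omega;\alpha,\beta)\le4$ for all $\omega$ and all $\alpha<\beta$.
\end{proposition}

\begin{proof}
Fix $a>a_1>a_2>b'>b>0$ such that Lemma~\ref{lem:bk} applies to $b$ and $b'$. We show that almost surely at most two components of $\{|W|>b\}$ contain a ray of $\{|W|>a\}$. Together with $\mathcal P_b$, this proves the bound for $\omega=\infty$ and a dense set of pairs $(\alpha,\beta)$. Lemma~\ref{lem:center} then gives the proposition.

Suppose that three such components exist with positive probability. For constants $t,M\ge1$, let $\mathcal E_x$ be the event that both of the following hold:
\begin{itemize}
\item three rays of $\{|W|>a\}$ start in $B(x,t/2)$ and lie in distinct components of $\{|W|>b\}$;
\item $|1/W|+|(1/W)'|\le M$ on the annulus $\bigl||\zeta-x|-t\bigr|\le1/M$.
\end{itemize}
We can choose $t$ and $M$ so that $\Prob(\mathcal E_0)>0$. By stationarity, the event $\mathcal E$ that $\mathcal E_x$ holds for infinitely many integers $x$ has positive probability.

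\step1{Joining three rays with a rational factor}
Put $q(\zeta)=(t/(\zeta-x))^m$ and let $0<\eta<\min(1/M,t/4)$. On $\mathcal E_x$, take any three rays as in the first condition. Keep each of them from its last visit to the circle $|\zeta-x|=t+\eta$. Extend it along this circle to the nearest point with $\arg(\zeta-x)\in\frac{2\pi}m\Z$, and then radially to the circle $|\zeta-x|=t-\eta$. Let $\Gamma$ be the union of the three extended rays and this inner circle. It is connected.

On the added arcs and segments, $|1/W|\le1/a+M(2\eta+2\pi t/m)$. On the inner circle, $|W|\ge1/M$. Moreover
\[
 |1+q|\ge
 \begin{cases}
 1-(t/(t+\eta))^m&\text{on and outside the outer circle},\\
 1&\text{on the radial segments, where }q>0,\\
 (t/(t-\eta))^m-1&\text{on the inner circle}.
 \end{cases}
\]
Choose $\eta$ small and then $m$ large, depending only on $a,a_1,t,M$. Then
\begin{equation}\label{eq:paint}
 |1+q|\ge\tfrac12\quad\text{and}\quad|(1+q)W|\ge a_1\qquad\text{on }\Gamma .
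\end{equation}
The integer $m$ is fixed from now on.

\step2{Resampling}
We have $Q_\Lambda(\mathcal P_{b'})=1$ for almost every $\Lambda$. Apply \ref{D4} to the disks $B_n$, $n\ge1$, and use Fubini's theorem. For almost every $\Lambda$ we get $Q_{\Lambda'}(\mathcal P_{b'})=1$ for Lebesgue-almost every $\lambda'\in\C^m$. Fix such a $\Lambda$, typical for Lemmas~\ref{lem:rep} and~\ref{lem:shield}, with $Q_\Lambda(\mathcal E)>0$. Write $W=\sum_{i=0}^mp_iV_i$.

Let $\lambda'\in\C^m$ and $(T'_{ij})_{0\le i<j\le m}$ be new independent standard Gaussians, and build $p_i'$ from them. Let $V_1',\dots,V_m'$ be new conditionally independent samples from $\mu$. By Lemma~\ref{lem:rep}(a),
\[
 \widetilde W=V_0+\sum_{i=1}^mp_i'V_i'
\]
almost surely has $\mathcal P_{b'}$. We now condition on $\mu$ and on the original variables, and assume $\mathcal E$. We show that $\widetilde W$ fails $\mathcal P_{b'}$ with positive conditional probability.

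\step3{Replacing $W$ by $V_0$}
Take $R$ large. By \ref{R1} and \ref{R2}, we can choose a distant $x$ for which $\mathcal E_x$ holds, and choose the three rays so that $\Gamma$ avoids $B_R$. Let $\Gamma'\subset\Omega$ be the union of $\Gamma\cap\Omega$ with the boundaries of all disks $\Delta_k$ that meet $\Gamma$. This set is connected. It contains the rerouted tails of the three rays, and for large $R$ these remain in their components of $\{|W|>b\}$.

The function $1/W$ is bounded on $\Gamma$, and $q$ is bounded and Lipschitz outside $B(x,t/2)$. These bounds do not depend on $x$. Also $V_0\sim W$ by \eqref{eq:asymp}. So for large $R$, Lemma~\ref{lem:shield} and \eqref{eq:paint} show that $\Gamma'$ avoids $B(x,t/2)\cup B_{R_0}$ and that
\[
 |1+q|\ge\tfrac13\quad\text{and}\quad|(1+q)V_0|\ge a_2\qquad\text{on }\Gamma' .
\]

\step4{Realizing the factor}
With $\tilde q=\sum_{i=1}^mp_i'$ we have
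\[
 \widetilde W=(1+\tilde q)V_0+\sum_{i=1}^mp_i'(V_i'-V_0).
\]
If $T'_{ij}=0$ for $i\ge1$, then $\tilde q=\sum_jT'_{0j}/(\zeta-\lambda_j')$. For distinct $\lambda_j'$ near $x$ and suitable $T'_{0j}$, this equals $t^m/\prod_j(\zeta-\lambda_j')$. Hence, on a nonempty open set of $(\lambda',T')$, the function $\tilde q$ is as close to $q$ as we wish, uniformly outside $B(x,t/2)$.

Fix such $(\lambda',T')$. Then $|p_i'|\le C/|\zeta|$ on $\Gamma'$. By Lemma~\ref{lem:shield}(b), the last sum is uniformly small on $\Gamma'$ once all the norms $\|V_i'-V_0\|$ are small enough. This has positive conditional probability: $V_0$ is itself a sample from $\mu$, so by separability it lies almost surely in the support of $\mu$.

With positive conditional probability, therefore, $|\widetilde W|>b'$ on $\Gamma'$. The three rays of $\Gamma'$ then lie in one component of $\{|\widetilde W|>b'\}$. They are pairwise inequivalent there. Indeed $\widetilde W\sim W$, so rerouting a distant connecting path would join two of them inside $\{|W|>b\}$. Thus $\mathcal P_{b'}$ fails, contradicting Step~2.
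\end{proof}

\subsection{The Topological Obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:caps}]
Fix a realization satisfying Lemma~\ref{lem:center} and Proposition~\ref{prop:four}, and suppose the conclusion fails. By \ref{R1}, $k_W(\omega_0;\alpha_0,\beta_0)\ge1$ for some $\omega_0$ and some $\alpha_0<\beta_0<\pi/2$. Choose such parameters so that this number is maximal, and call it $k$. By Lemma~\ref{lem:center} and maximality,
\[
 k_W(\omega;\alpha,\beta)=k\qquad\text{for all }\omega\in S^2\text{ and all }\alpha_0<\alpha<\beta<\beta_0 .
\]
Put $\delta=(\beta_0-\alpha_0)/5$ and $U_j(\omega)=U_W(\omega,\alpha_0+(j+1)\delta)$ for $0\le j\le3$. Call $\omega,\omega'$ \emph{close} if their angular distance is less than $\delta$. In that case $U_j(\omega)\subset U_{j+1}(\omega')$. The sets $U_3(\omega)$ and $U_3(-\omega)$ are disjoint, where $-\omega$ is the antipode of $\omega$.

\step1{Classes of rays}
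Let $\mathcal F(\omega)$ be the set of rays in $U_1(\omega)$ modulo equivalence in $U_2(\omega)$. It has $k$ elements. Since the count is $k$ for every pair $U_i(\omega)\subset U_j(\omega)$ with $i<j$, each class contains a ray of $U_0(\omega)$. For the same reason, two rays of $U_1(\omega)$ that are equivalent in $U_3(\omega)$ are already equivalent in $U_2(\omega)$.

Let $\omega,\omega'$ be close. It follows that two rays of $U_1(\omega)\cap U_1(\omega')$ have the same class at $\omega$ if and only if they have the same class at $\omega'$. In particular, representatives of $\mathcal F(\omega)$ chosen in $U_0(\omega)$ represent each element of $\mathcal F(\omega')$ exactly once.

\step2{Lifting}
A \emph{lifted ray} is a ray together with a continuous branch of $\log\zeta$ on its tail. Let $R$ be so large that some ray of $U_0(-\omega)$ starts in $B_R$. A loop in $U_3(\omega)\setminus\bar B_R$ avoids this ray and $\bar B_R$, so it has winding number zero about the origin. Continuation of $\log\zeta$ within $U_3(\omega)\setminus\bar B_R$ is therefore independent of the path.

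Identify two lifted rays of $U_1(\omega)$ if they have the same class in $\mathcal F(\omega)$ and their branches agree under this continuation. Call the quotient $\widetilde{\mathcal F}(\omega)$. The last paragraph of Step~1 remains true for lifted rays, because a connecting path in $U_2(\omega)$ lies in both $U_3(\omega)$ and $U_3(\omega')$.

Each lifted ray of $U_0(\omega)$ thus defines a section of $\bigsqcup_{\omega'}\widetilde{\mathcal F}(\omega')$ over the points close to $\omega$. Over these points the sections from distinct classes are disjoint, and together they fill every fiber. Two such sections, for any two centers, that agree at a point also agree near it. So they make $\bigsqcup_\omega\widetilde{\mathcal F}(\omega)$ a nonempty covering space of $S^2$. Since $S^2$ is simply connected, there is a continuous global section $\xi$.

\step3{Ordering}
Represent $\xi(\omega)$ and $\xi(-\omega)$ by simple polygonal rays, using approximation and loop erasure. Their logarithms are disjoint simple curves whose real parts tend to $+\infty$. After its last visit to a distant vertical line, each curve divides the half-plane on the right into an upper and a lower part. So exactly one of the two curves eventually lies above the other.

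This order does not depend on the representatives. Two representatives of $\xi(\omega)$ are joined arbitrarily far to the right by lifts of paths in $U_3(\omega)$, and these cannot meet a representative of $\xi(-\omega)$. The same holds with $\omega$ and $-\omega$ exchanged.

Set $\varepsilon(\omega)=1$ if $\xi(\omega)$ lies above $\xi(-\omega)$, and $\varepsilon(\omega)=-1$ otherwise. The same pair of representatives serves for all nearby centers, so $\varepsilon$ is locally constant. But $\varepsilon(-\omega)=-\varepsilon(\omega)$ and $S^2$ is connected. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

\begin{proof}
For $R>1$, let $\mathcal H_R$ be the set of $f\in\mathcal M$ for which $\{|f|\le r\}$ contains a continuum in $\bar B_R$ joining $\bar B_1$ to $\partial B_R$. It is closed, by compactness in the Hausdorff metric. If $f\in\mathcal H_R$ for all $R$, then $\{|f|<r'\}$ has an unbounded component for every $r'>r$, since only finitely many of its components meet $\partial B_1$.

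Put $\theta_N(z,R)=\Prob(s_N(z+\cdot/\sqrt N)\in\mathcal H_R)$. Proposition~\ref{prop:limit}, \eqref{eq:hemi} and Theorem~\ref{thm:caps} give
\[
 \lim_{R\to\infty}\limsup_{N\to\infty}\theta_N(z,R)=0\qquad\text{for }|z|<1 .
\]
Let $z_1,\dots,z_N$ be the eigenvalues of $X_N$, and let $\mathcal N(z)$ count those in $B(z,N^{-1/2})$. By \ref{D1}, $\E\mathcal N(z)^2\le2$. If $\diam\mathcal C_i(r)>2R/\sqrt N$, then the event defining $\theta_N(z,R)$ holds for every $z\in B(z_i,N^{-1/2})$, a disk of area $\pi/N$. By Cauchy--Schwarz, for $\epsilon>0$ and large $N$,
\[
 \frac1N\,\E\,\#\Bigl\{i:|z_i|\le1-2\epsilon,\ \diam\mathcal C_i(r)>\frac{2R}{\sqrt N}\Bigr\}
 \le\frac1\pi\int_{B_{1-\epsilon}}\sqrt{2\,\theta_N(z,R)} .
\]
The right side vanishes as $N\to\infty$ and then $R\to\infty$. The remaining eigenvalues make up an expected fraction $O(\epsilon)$. This proves the statement about diameters.

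By \ref{D1}, the expected number of ordered pairs of distinct eigenvalues within distance $R/\sqrt N$ is at most $R^2N$. So the expected fraction of $i$ with $\diam\mathcal C_i(r)\le R/\sqrt N$ and $\size\mathcal C_i(r)>R^3+1$ is at most $1/R$. This proves the statement about sizes. Finally,
\[
 \max_i\size\mathcal C_i(r)\le R+\#\{i:\size\mathcal C_i(r)>R\}.\qedhere
\]
\end{proof}

\section{The Giant Cluster of the Outlier}\label{sec:super}

We return to finite $N$ and write $Y=Y_{\Lambda_N}$. For $0<\delta<1/2$, put
\[
 \mathcal D=\bigl\{(1-\delta)\sqrt N\le|\zeta|\le2\sqrt N\bigr\},\qquad
 \mathcal R=\bigl\{\Lambda_N\subset B_{(1+\delta)\sqrt N}\bigr\}.
\]
The event $\mathcal R$ has probability tending to one.

\subsection{A Moment Bound on Sparse Sets}

Call $\zeta_1,\dots,\zeta_m$ \emph{$K$-sparse} if $\sum_j\jb{\zeta-\zeta_j}^{-1/4}\le K$ for all $\zeta\in\C$.

\begin{lemma}[Joint second moments]\label{lem:moment}
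Given $K\ge1$ and $\eta\in(0,1)$, there is $C=C(K,\eta)$ such that, for all $N\ge N_0(\delta,K)$, all $m$ and all $K$-sparse $\zeta_1,\dots,\zeta_m\in\mathcal D$,
\[
 \E\Bigl[\mathbf 1_{\mathcal R}\prod_{j=1}^m|Y(\zeta_j)|^2\,\mathbf 1\{\dist(\zeta_j,\Lambda_N)\ge\eta\}\Bigr]\le(C\delta N)^m .
\]
\end{lemma}

\begin{proof}
Condition on $\Lambda_N$, and assume that all the indicators equal one. By Lemma~\ref{lem:Y}(a), we may list $\Lambda_N$ by increasing $d(\lambda)=\min_j|\lambda-\zeta_j|$. Put
\[
 x_j(\lambda)=\min(\eta^{-2},|\lambda-\zeta_j|^{-2}),\qquad
 w_j(\lambda)=K^{-1}\jb{\lambda-\zeta_j}^{-1/4},\qquad w_j(\infty)=1/m .
\]
Then $\sum_jw_j\le1$ everywhere. For $I\subset\Lambda_N$, let $\min I$ be its first element, with $\min\emptyset=\infty$.

\step1{The first row}
Write $Y(\zeta_j)=\sum_\lambda T_{0\lambda}b_{\lambda j}$, summed over $\Lambda_N\cup\{\infty\}$, where $b_{\infty j}=1$ and $b_{\lambda j}=Y_\lambda(\zeta_j)/(\zeta_j-\lambda)$. For complex $c_j$, Cauchy--Schwarz gives $|\sum_jc_jb_{\lambda j}|^2\le\sum_j|c_jb_{\lambda j}|^2/w_j(\lambda)$. So, given the other rows, the covariance matrix of $(Y(\zeta_j))_j$ is at most the diagonal matrix with entries
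\[
 a_j=\sum_\lambda\frac{|b_{\lambda j}|^2}{w_j(\lambda)}
 =\sum_{I\subset\Lambda_N}\frac1{w_j(\min I)}\prod_{\lambda\in I}x_j(\lambda)E_\lambda(\zeta_j).
\]
The last equality is Lemma~\ref{lem:Y}(b). Add an independent circular Gaussian vector to reach this diagonal covariance. This does not change the conditional mean of the product of the coordinates. By Jensen's inequality, the expectation of $\prod_j|Y(\zeta_j)|^2$ over row $0$ is at most $\prod_ja_j$.

\step2{The remaining rows}
Expand $\prod_ja_j$ as a sum over $(I_1,\dots,I_m)$, and put $J_\lambda=\{j:\lambda\in I_j\}$. Integrate out the rows in increasing order. By H\"older's inequality, the factor $\prod_{j\in J_\lambda}E_\lambda(\zeta_j)$ contributes at most $|J_\lambda|!$. For every $J$,
\[
 |J|!\prod_{j\in J}w_j\le\Bigl(\sum_jw_j\Bigr)^{|J|}\le1 .
\]
Call $\lambda$ \emph{shared} if $|J_\lambda|\ge2$. A shared point has weight at most $\prod_{j\in J_\lambda}x_j/w_j^2$, even after it absorbs those factors $1/w_j(\min I_j)$ for which $\min I_j=\lambda$. Remove the shared points from the sets $I_j$ and collect them in a set $I_0$. Since $1/w_j\ge1$, we obtain
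\[
 \E\Bigl[\prod_ja_j\Bigm|\Lambda_N\Bigr]\le
 \sum_{\substack{I_0,\dots,I_m\subset\Lambda_N\\\text{disjoint}}}\ \prod_{\lambda\in I_0}h(\lambda)\prod_{j=1}^m\frac{\prod_{\lambda\in I_j}x_j(\lambda)}{w_j(\min I_j)},
 \qquad h=\sum_{|J|\ge2}\prod_{j\in J}\frac{x_j}{w_j^2}.
\]

\step3{The eigenvalues}
Let $\nu$ be area divided by $\pi$, restricted to $B_{(1+\delta)\sqrt N}$. The sets in the last sum are disjoint, so \ref{D1} bounds its expectation on $\mathcal R$ by
\begin{equation}\label{eq:factor}
 e^{\int h\,\dd\nu}\prod_{j=1}^m\Bigl[m+\int\frac{x_j(\lambda)}{w_j(\lambda)}
 \exp\Bigl(\int_{d(\lambda')\ge d(\lambda)}x_j(\lambda')\,\dd\nu(\lambda')\Bigr)\dd\nu(\lambda)\Bigr].
\end{equation}
The sum $S=\sum_jx_j/w_j^2\le C\sum_j\jb{\lambda-\zeta_j}^{-3/2}$ is bounded. By Cauchy--Schwarz and sparseness,
\[
 h\le S^2e^S\le C\sum_j\jb{\lambda-\zeta_j}^{-11/4}.
\]
Hence $\int h\,\dd\nu\le Cm$.

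\step4{The gain near the edge}
Put $g=2\delta\sqrt N$, which exceeds $1$ for large $N$. The support of $\nu$ lies in $B(\zeta_j,4\sqrt N)$. It also lies in a half-plane that extends a distance $g$ beyond $\zeta_j$. So it meets the circle of radius $\rho$ about $\zeta_j$ in an angle at most $\pi+\pi\min(1,g/\rho)$. For $1\le t\le4\sqrt N$,
\[
 \int_{|\lambda'-\zeta_j|\ge t}x_j\,\dd\nu\le\ln\frac{4\sqrt N}t+\ln g+1 .
\]
The disk $B(\zeta_j,1)$ contributes at most $C$. Since $|\lambda'-\zeta_j|\ge d(\lambda')$, the inner exponential in \eqref{eq:factor} is at most $C\delta N/\jb{d(\lambda)}$. The $j$th bracket is therefore at most
\[
 m+C\delta N\sum_k\int_\C\jb{\lambda-\zeta_j}^{-7/4}\jb{\lambda-\zeta_k}^{-1}
 \le m+C\delta N\sum_k\jb{\zeta_j-\zeta_k}^{-3/4}\le m+C\delta N .
\]
Finally, sparseness gives $m\le K\jb{4\sqrt N}^{1/4}\le\delta N$ for large $N$.
\end{proof}

\subsection{A Peierls Estimate}

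Fix $\tau\in(0,1/3]$ and let $\mathcal B=\{\zeta:|Y(\zeta)|\ge\tau\sqrt N\}$, poles included. Put $L_k=100^k$, and let $k_N$ be the largest $k$ with $L_k\le N^{1/8}$. For $y\in L_k\Z^2$, let $H_k(y)$ be the event that a connected subset of $\mathcal B$ meets both $\bar B(y,L_k)$ and the complement of $B(y,10L_k)$. We use the binary tree method, in the form given by \citet{rath}.

\begin{lemma}[Crossings of $\mathcal B$]\label{lem:peierls}
For each $\epsilon>0$ there is $c_1\in(0,1)$, independent of $\tau$, such that the following holds with $\delta=c_1\tau^2$. Fix $n$ and let $N$ be large. For $1\le i\le n$, let $k_i\le k_N$ and $y_i\in L_{k_i}\Z^2$. Assume that $B(y_i,30N^{1/8})\subset\mathcal D$ and that the $y_i$ are at mutual distances at least $N^{1/4}$. Then
\[
 \Prob\Bigl(\mathcal R\cap\bigcap_{i=1}^nH_{k_i}(y_i)\Bigr)\le\prod_{i=1}^n\epsilon^{2^{k_i}} .
\]
\end{lemma}

\begin{proof}
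Put $m=\sum_i2^{k_i}$.

\step1{Reduction to a sparse set}
Suppose $H_k(y)$ holds and $k\ge1$. The connected set meets the circles of radii $3L_k$ and $7L_k$ about $y$. Choose $y',y''\in L_{k-1}\Z^2$ within $L_{k-1}$ of two such meeting points, one on each circle. Then $H_{k-1}(y')$ and $H_{k-1}(y'')$ hold. Iterating gives a binary tree with $2^k$ leaves in $\Z^2$, at each of which $H_0$ holds. There are at most $C_0^{2^k}$ possible trees, with $C_0$ absolute.

The leaves below a vertex of level $j$ lie within $9L_j$ of it. Leaves below different children of that vertex are more than $3L_j$ apart. So a disk of radius $L_j$ contains at most $2^j$ leaves. Since $100^{1/4}>2$, the leaves of one tree are sparse with an absolute constant. For large $N$, any point is at distance at least $N^{1/4}/4$ from all the trees but one, and $n2^{k_N}N^{-1/16}\to0$. Hence all $m$ leaves together are $K$-sparse for an absolute $K$. We choose $K$ so that this remains true when each leaf is moved by at most $10$.

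\step2{The cost of the leaves}
Let $M$ be a large integer and $\eta=1/(2M)$. Call a leaf $y$ \emph{crowded} if $B(y,11)$ contains at least $M$ points of $\Lambda_N$. These disks are disjoint. By \ref{D1}, any $m'$ given leaves are all crowded with probability at most $(121^M/M!)^{m'}$.

If $y$ is not crowded, some circle about $y$ of radius in $[2,9]$ is at distance at least $2\eta$ from $\Lambda_N$. On $H_0(y)$ this circle meets $\mathcal B$. By subharmonicity,
\[
 \int_{B(y,10)}|Y(\zeta)|^2\,\mathbf 1\{\dist(\zeta,\Lambda_N)\ge\eta\}\ge\pi\eta^2\tau^2N .
\]
By Lemma~\ref{lem:moment} and Markov's inequality, the probability that $\mathcal R$ holds and this happens at $m'$ given leaves is at most $(100Cc_1/\eta^2)^{m'}$.

At least half of the leaves are of one of the two kinds. Put $\beta=\max(121^M/M!,\,100Cc_1/\eta^2)$. If $\beta\le1$, the probability in the lemma is at most $(2C_0\sqrt\beta)^m$. Choose $M$ large and then $c_1$ small.
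\end{proof}

\subsection{Proof of Theorem~\ref{thm:super}}

\begin{proof}
Put $\tau=\min(r-1,1)/3$. Take $\delta=c_1\tau^2$ from Lemma~\ref{lem:peierls}, for a small absolute $\epsilon$ specified in Step~3. We work in the coordinate $\zeta=\sqrt Nz$. Choose $r'\in(1+2\tau,r)$, depending on the matrix, that is not the modulus of a critical value of $s_N$. Set
\[
 O=\{\zeta:|s_N(\zeta/\sqrt N)|\ge r'\},\qquad
 \mathcal A=\bigl\{(1-\delta/2)\sqrt N\le|\zeta|\le(1+\tau/2)\sqrt N\bigr\}.
\]
By \eqref{eq:schur}, $O\cap B_{(1+\tau)\sqrt N}\subset\mathcal B$.

\step1{A cluster around the edge}
The number $2^{k_N}$ grows like a power of $N$. By Lemma~\ref{lem:peierls} and a union bound, with probability tending to one $H_{k_N}(y)$ fails for all $y\in L_{k_N}\Z^2$ within $L_{k_N}$ of $\mathcal A$. Every component of $O$ that meets $\mathcal A$ then has diameter less than $20L_{k_N}$.

These components are bounded by disjoint smooth Jordan curves on which $|s_N|=r'$. Fill in their holes, and call the maximal resulting sets \emph{islands}. They are disjoint closed Jordan domains that cover $O\cap\mathcal A$. Let $\mathcal G_0$ be the part of $\mathcal A$ outside the islands, together with the boundaries of all the islands. A path in $\mathcal A$ can be diverted along these boundaries, so $\mathcal G_0$ is connected. On it $|s_N|\le r'$. Hence $\mathcal G_0/\sqrt N$ lies in a single cluster $\mathcal G$ of $\Sigma_N(r)$.

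The cluster of the outlier contains a point of modulus $|\sigma|+o_\Prob(1)$. It also contains an eigenvalue of $X_N$, of modulus at most $1+o_\Prob(1)$. After rescaling, it therefore meets $\mathcal A$ and is too large to lie inside an island. So it meets $\mathcal G_0$. With probability tending to one, it equals $\mathcal G$.

\step2{Islands bound the size}
On the boundary of an island, $s_N$ is a local diffeomorphism into the circle of radius $r'$. It is therefore onto. Each island boundary thus carries an eigenvalue of $A_N(r')$, and
\[
 \size\mathcal G\ge\#\{\text{islands}\}.
\]

\step3{Counting islands}
Let $\mathcal X$ be the set of $x\in\Z^2$ with $1-\delta/3\le|x|/\sqrt N\le1-\delta/6$. For large $N$ we have $|\mathcal X|\ge\delta N/2$. Let $S_x$ be the unit square centered at $x$. Call $x$ \emph{empty} if $S_x\cap\Lambda_N=\emptyset$. Call $x$ \emph{bad} if $H_k(y)$ holds for some $k\le k_N$ and some $y\in L_k\Z^2$ with $|y-x|\le3000L_k$.

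If $x$ is not empty, then $S_x$ contains a pole and so meets an island. If this island has diameter in $[20L_k,20L_{k+1})$ for some $k\ge0$, its boundary shows that $x$ is bad. So if $x$ is neither empty nor bad, $S_x$ meets an island of diameter less than $20$.

Fix $n$ points of $\mathcal X$ at mutual distances at least $2N^{1/4}$. By Lemma~\ref{lem:peierls}, the probability that $\mathcal R$ holds and all of them are bad is at most $(C\sum_{k\ge0}\epsilon^{2^k})^n$, with $C$ absolute. Choose $\epsilon$ so that this is at most $20^{-n}$. By \ref{D2}, they are all empty with probability at most $e^{-n/4}$, since $\varrho\ge1/4$ on these squares.

All but a vanishing fraction of the $n$-tuples in $\mathcal X$ are separated in this way. So the $n$th moments of the fractions of bad and of empty points are at most $20^{-n}+o(1)$ and $e^{-n/4}+o(1)$. Since $n$ is arbitrary and $e^{-1/4}<0.8$, these fractions are at most $0.1$ and $0.8$ with probability tending to one.

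At least $\delta N/20$ squares then meet an island of diameter less than $20$. Each such island meets a bounded number of squares. There are therefore at least $c\,\min(r-1,1)^2N$ islands, with $c$ absolute.
\end{proof}

\section{Crossing at the Critical Point}\label{sec:crit}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Let $\omega$ be the center of the hemisphere \eqref{eq:hemi}. Put $\phi(\zeta)=W(\zeta)\cdot\omega$, the scalar product in $\mathbb R^3$.

For a fixed realization of $W$, the map $(\zeta,\omega')\mapsto W(\zeta)\cdot\omega'$ has nonzero derivative in $\omega'\in S^2$ on its zero set. By parametric transversality, for almost every $\omega'$ this function of $\zeta$ has $0$ as a regular value, both on the plane and on the four lines bounding $[0,R]^2$, and is nonzero at the corners. By Proposition~\ref{prop:sym} and Fubini's theorem, the same holds almost surely for our fixed $\omega$.

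The zero set of $\phi$ in the square is then a finite union of disjoint smooth curves transverse to the boundary. So $\{\phi\ge0\}$ crosses from left to right if and only if $\{\phi>0\}$ does. The first event, defined with continua, is closed in $\mathcal M$, and the second is open. By Proposition~\ref{prop:limit}, the probability in the theorem converges to their common probability.

By planar duality, exactly one of two events occurs: $\{\phi>0\}$ crosses from left to right, or $\{\phi<0\}$ crosses from top to bottom. They are exchanged by a quarter turn of the square combined with a rotation of $S^2$ that takes $\omega$ to $-\omega$. By Proposition~\ref{prop:sym}, each has probability $1/2$.
\end{proof}

\section{Discussion}

\subsection{Summary of Results}

For the complex Ginibre ensemble with one complex spike, the BBP transition involves a positive fraction of the spectrum. A typical eigenvalue is confined to a microscopic cluster for every fixed $r<1$ (Theorem~\ref{thm:sub}). For every fixed $r>1$, order $N$ eigenvalues share a cluster with the outlier (Theorem~\ref{thm:super}). At $r=1$, microscopic bulk squares are crossed with limiting probability $1/2$ (Theorem~\ref{thm:crit}).

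\subsection{Comparison with Prior Work}

Pairing eigenvalues within clusters, Theorem~\ref{thm:sub} proves the $O(N^{-1/2})$ displacement asserted by \citet{wu}, for typical eigenvalues and simultaneously for all $|\sigma|\le r<1$. We use no result of that paper. Its bulk argument replaces $(z-X_N)^{-1}_{11}$ by $\bar z$, whereas this entry has fluctuations of order one. Its law at a single point, and the invariance of that law under inversion, were found by \citet{bbpot}. Propositions~\ref{prop:limit} and~\ref{prop:sym} are functional versions of their result, and serve here as tools. Collisions and monodromy of eigenvalues in other random matrix families are studied by \citet{gsz} and \citet{vargas}.

\subsection{Comparison with Planar Percolation}

Theorem~\ref{thm:caps} is an analogue of the absence of percolation below the self-dual point. For stationary planar Gaussian fields with square symmetry, \citet{mrv} proved such a result without positive association, using hypercontractivity. The field $W$ is not Gaussian, and we use its continuous symmetry instead. Percolation of preimages of caps and strips also appears in the work of \citet{ps} and \citet{aizenman} on planar spin models. The tolerance property \ref{D4} was combined with the Burton--Keane argument by \citet{gkp}, for disks centered at the Ginibre points. Proposition~\ref{prop:four} adapts that idea to a field in which moving one pole has an effect everywhere.

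\subsection{Open Questions}

We do not determine the size of the largest cluster at $r=1$. For $r<1$ we show only that it is $o(N)$, and we expect it to be polylogarithmic. For $r>1$ the giant cluster is built from an annulus that reaches a depth of order $\min(r-1,1)^2$ into the disk. We expect it to reach every part of the bulk. At the level of $W$, this corresponds to percolation for every cap larger than a hemisphere, which we have not proved. Our arguments also rely on Gaussian entries, and the case of general independent entries remains open.

\end{document}
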